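# No Agreement Without Medians: Choosing the Hypothesis Class in Peer Review

Claude

*Autonomous unpublished manuscript*

### Abstract

The method of Noothigattu, Shah and Procaccia corrects commensuration bias by fitting one mapping from criteria scores to recommendations. Axioms from social choice have been used to select its loss function. We ask what they say about the class of mappings being fitted. For connected classes and every $L(p,q)$ loss with $q>1$, the method respects unanimous reviews if and only if the class is closed under pointwise medians. For convex classes this also holds when $q=1$. Among connected shift-invariant classes of monotonic mappings, we then find all classes and losses for which the method is also efficient, consistent and continuous. Such choices exist, which answers a question of Barceló, Duarte, Rojas and Steifer for reviewers whose mappings have slopes bounded above and away from zero. Finally, suppose that the class contains the linear mappings on $d$ criteria with weights in an interval of length $\Delta$. Respecting unanimous reviews up to an error $\varepsilon$ then takes $\big(\Theta(d\Delta/\varepsilon)\big)^d$ parameters, where the implied constants are absolute.

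## 1 Introduction

**Context.** Reviewers who agree on the novelty and the rigor of a paper may still recommend different decisions, because they weigh these criteria differently. Lee [10] calls this *commensuration bias*. Noothigattu, Shah and Procaccia [15] proposed to replace the individual weightings by the monotonic mapping that minimizes an $L(p,q)$ loss over all reviews. They selected $p$ and $q$ axiomatically, assuming that all reviewers give a paper the same criteria scores.

Barceló, Duarte, Rojas and Steifer [3] removed this assumption. They showed that *consensus* survives: a paper on which all reviews are identical keeps its recommendation. The method is not *consistent*, however, since a strictly better paper can tie with a worse one, and it is not *continuous*. They sketched an alternative based on linear mappings, which is continuous but loses consensus, and asked for a modification of the setting that behaves better.

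It is tempting to keep the method and shrink its hypothesis class. The following example shows that this can break consensus even when every reviewer's own mapping lies in the smaller class. Reviewer 1 recommends her novelty score, and reviewer 2 recommends her rigor score.

| | reviewer 1 | reviewer 2 |
|---|---|---|
| paper $a$ | $(5,5)\mapsto 5$ | $(5,5)\mapsto 5$ |
| paper $b$ | $(8,2)\mapsto 8$ | $(2,8)\mapsto 8$ |

Both reviewers are linear, and they agree completely on $a$. Yet every least-squares affine fit gives $a$ the value $6.5$. This leads to our question: *which hypothesis classes let reviewers agree?*

**Our results.** The answer is closure under the pointwise median of three mappings (Theorem 3.1). This condition is sufficient for all $p,q$. It is necessary for every connected class when $q>1$, and for every convex class when $q=1$, already with two reviewers and under any tie-breaking. For every $L(p,q)$ loss, a class that satisfies consensus and contains the linear mappings with weights in $[\alpha,\beta]$ must contain *all* mappings with slopes in $[\alpha,\beta]$. This excludes linear, additive, concave and polynomial models.

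We next impose the other axioms. Among connected shift-invariant classes of monotonic mappings, consensus, efficiency, consistency and continuity hold together exactly when $p=q>1$ and the class is defined by a generalized Lipschitz condition that forces strict monotonicity (Theorem 3.4). Least squares over the mappings with slopes in $[\alpha,\beta]$, where $\alpha>0$, is an example. Unlike the two methods in [3], it satisfies all four axioms.

We then allow consensus to fail by $\varepsilon$. Put $\Delta=\beta-\alpha$. The smallest pseudo-dimension of a class that achieves this and contains the linear mappings above lies between $(d\Delta/6\varepsilon)^d$ and $(22d\Delta/\varepsilon)^d$ (Theorems 4.1 and 4.2). For convex classes, two reviewers already force the exponent $d$. Appendix A extends the main obstructions to every learning rule that sees only the pooled reviews.

**Related work.** The closest results are those of [3], whose Proposition 4.2 establishes consensus for the class of all monotonic mappings. The authors of [15] mention in passing that axioms could guide the choice of a hypothesis class, but keep theirs fixed. Kitch and Shah [9] measure commensuration bias by the residuals of a fitted community mapping. We know of no earlier characterization of the classes that satisfy consensus, or bound on their size.

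Several of our ingredients have relatives elsewhere. A closed convex subset of $\mathbb R^k$ has an order-preserving Euclidean projection exactly when it is a sublattice; see [13, 14]. That is a different property, and we assume neither convexity nor a Euclidean loss. Relations closed under a majority operation are determined by their binary projections [2, 7], and our Lemma 3 is a continuous form of the known link between medians and connected row-convex constraints [5, 7]. Median spaces are also the natural domain of issue-by-issue majority voting [12]. An analogue of consensus has been studied for budget aggregation, where the feasible set is a fixed simplex [6]. Isotonic regression with bounded slopes is a known estimator [8]; what is new here is its axiomatic role.

## 2 Framework

There are $n\ge2$ reviewers and $m$ papers. Let $X=[0,10]^d$. Reviewer $i$ gives paper $a$ a score vector $x_{ia}\in X$ and a recommendation $y_{ia}\in\mathbb R$. We call the pair $(x_{ia},y_{ia})$ a *review*. As in [15], recommendations are real numbers; a bounded scale corresponds to a class of bounded mappings. Vectors are ordered coordinatewise, and $x<x'$ means $x\le x'$ and $x\ne x'$.

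**Hypothesis classes.** A *class* is a nonempty set $\mathcal H$ of functions $X\to\mathbb R$. Its *trace* on a finite set $S\subset X$ is $\{h|_S:h\in\mathcal H\}\subseteq\mathbb R^S$. We make two standing assumptions. First, all traces are closed, so that loss minimizers exist. Second, $\mathcal H$ contains every function whose finite restrictions all lie in its traces. The second assumption is harmless, because the method sees only traces. The pointwise closure of any uniformly bounded family is compact and so satisfies both. A class is:

- *connected* if its traces on two points are connected, as they are for convex classes and for families that depend continuously on a parameter in $\mathbb R^k$;
- *shift-invariant* if it is closed under adding constants, so that a reviewer may be uniformly harsher or more lenient;
- *median-closed* if it contains the pointwise median $\operatorname{med}(f,g,h)$ of any three of its members;
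- *pairwise determined* if it contains every function that agrees, on each pair of points, with some member.

A class closed under pointwise maxima and minima is median-closed.

Two examples will recur. Fix $0\le\alpha<\beta$ and put $\Delta=\beta-\alpha$. The class $\mathrm{Lin}_{\alpha,\beta}$ consists of the mappings $x\mapsto w\cdot x+c$ with $w\in[\alpha,\beta]^d$ and $c\in\mathbb R$. The class $\mathrm{Lip}_{\alpha,\beta}$ consists of all mappings whose difference quotients in each criterion lie in $[\alpha,\beta]$.

Let $\ell(x)=\frac{\alpha+\beta}{2}\sum_jx[j]$. Then $h\in\mathrm{Lip}_{\alpha,\beta}$ if and only if $h-\ell$ is $(\Delta/2)$-Lipschitz for $\|\cdot\|_1$. Moreover, some $f\in\mathrm{Lin}_{\alpha,\beta}$ has $(f-\ell)(x)=u$ and $(f-\ell)(x')=u'$ if and only if

$$|u-u'|\le\tfrac{\Delta}{2}\|x-x'\|_1.\tag{1}$$

**The $L(p,q)$-aggregation method over $\mathcal H$.** For $p,q\in[1,\infty)$, the *loss* of a matrix of residuals $(r_{ia})$ is the norm

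$$\Big[\sum_i\Big(\sum_a|r_{ia}|^p\Big)^{q/p}\Big]^{1/q}.$$

The method is the one described in [3], with $\mathcal H$ in place of the monotonic mappings.

1. *Empirical risk minimization.* Choose $\hat h\in\mathcal H$ minimizing the loss of $(y_{ia}-\hat h(x_{ia}))$, and put $\hat y_{ia}=\hat h(x_{ia})$.
2. *Aggregation.* Choose $(s_a)_a$ minimizing the loss of $(\hat y_{ia}-s_a)$.

Ties are broken in any fixed way. The loss is strictly increasing in each $|r_{ia}|$. Hence a paper that receives the score vector $x$ from every reviewer has $s_a=\hat h(x)$.

**Axioms.** In [3, 15], each reviewer uses a mapping from the class being fitted. Accordingly, a data set is *admissible* if there are $h_1,\dots,h_n\in\mathcal H$ with $y_{ia}=h_i(x_{ia})$ for all $i,a$. The axioms are required on all admissible data sets, for the given $n$ and every $m$. The first three are the versions "with score vectors" from [3].

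**Axiom 1 (Consensus).** If every reviewer gives paper $a$ the review $(x,y)$, then $s_a=y$.

If only $|s_a-y|\le\varepsilon$ is required, we speak of *$\varepsilon$-Consensus*.

Paper $a$ *dominates* $b$ if, for some permutation $\pi$ of the reviewers, $x_{ia}\ge x_{\pi(i)b}$ and $y_{ia}\ge y_{\pi(i)b}$ for all $i$. The domination is *strict* if in addition $x_{ia}>x_{\pi(i)b}$ for some $i$.

**Axiom 2 (Efficiency).** If $a$ dominates $b$, then $s_a\ge s_b$.

**Axiom 3 (Consistency).** If $a$ strictly dominates $b$, then $s_a>s_b$.

**Axiom 4 (Continuity).** The values $\hat y_{ia}$ and $s_a$ depend continuously on the data set.

We require strictness in a score vector, as in the counterexample of [3, Theorem 4.4]. The wording of [3] also admits strictness in recommendations alone, but a common mapping cannot detect this. For instance, exchange the two score vectors of paper $b$ in the introduction. Both recommendations drop from $8$ to $2$, while any fixed $\hat h$ produces the same pair of values as before.

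## 3 The Exact Consensus setting

### 3.1 Consensus and medians

We begin with a lemma that turns consensus into a closure property. It allows an error $\varepsilon$ for use in Section 4.

**Lemma 1.** *Suppose that the method satisfies $\varepsilon$-Consensus with $n$ reviewers, where $\varepsilon\ge0$. Let $S=S_1\cup\dots\cup S_n$ be a union of nonempty finite subsets of $X$, and let $x_0\notin S$. Let $h,f_1,\dots,f_n\in\mathcal H$ satisfy $f_i=h$ on $S_i$ and $f_i(x_0)=c$ for all $i$. Then some $h'\in\mathcal H$ satisfies $h'=h$ on $S$ and $|h'(x_0)-c|\le\varepsilon$.*

*Proof.* Take $M|S|+1$ papers. One of them receives $(x_0,c)$ from everybody. On the others, reviewer $i$ gives only reviews $(x,h(x))$ with $x\in S_i$, each at least $M$ times. The mappings $f_i$ show that these data are admissible.

The loss of $h$ is $C=n^{1/q}|h(x_0)-c|$, which does not depend on $M$. The fitted mapping $\hat h_M$ has no larger loss, so $M^{1/p}|\hat h_M(x)-h(x)|\le C$ for every $x\in S$. By $\varepsilon$-Consensus, $|\hat h_M(x_0)-c|\le\varepsilon$. Let $M\to\infty$ along a subsequence on which $\hat h_M(x_0)$ converges, and use that the trace on $S\cup\{x_0\}$ is closed. ∎

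**Theorem 3.1.** *Fix $n\ge2$ and $p,q\in[1,\infty)$, and consider the $L(p,q)$-aggregation method over $\mathcal H$.*

*(a) If $\mathcal H$ is median-closed, then Consensus holds.*

*(b) If Consensus holds, then $\mathcal H$ is pairwise determined.*

*(c) If Consensus holds, $\mathcal H$ is connected and $q>1$, then $\mathcal H$ is median-closed. The same holds for $q=1$ if $\mathcal H$ is in addition convex or shift-invariant.*

*Proof.* (a) Let $h_1,\dots,h_n$ be the reviewers' mappings. Define $g_1=h_1$ and $g_k=\operatorname{med}(g_{k-1},h_k,\hat h)$. All of these lie in $\mathcal H$. By induction on $k$, the value $g_k(x)$ is the point of the interval

$$\big[\min_{i\le k}h_i(x),\ \max_{i\le k}h_i(x)\big]$$

closest to $\hat h(x)$. For $k=n$, this interval contains every recommendation attached to $x$. Replacing $\hat h$ by $g_n$ therefore increases no absolute residual, and strictly decreases those at which $g_n\ne\hat h$. As $\hat h$ is a minimizer, it equals $g_n$ at every reported score vector. At a unanimous review $(x,y)$ the interval is $\{y\}$, so $s_a=\hat h(x)=y$.

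(b) Let $z:X\to\mathbb R$ agree with a member of $\mathcal H$ on each pair of points. We show by induction that it does so on each finite set $T$. Let $|T|\ge3$, choose distinct $x_0,u,v\in T$, and put $S=T\setminus\{x_0\}$. The induction hypothesis gives $h,f,g\in\mathcal H$ that agree with $z$ on $S$, on $T\setminus\{u\}$ and on $T\setminus\{v\}$, respectively. Apply Lemma 1 with $\varepsilon=0$ and $c=z(x_0)$, taking

$$(f_1,S_1)=(f,S\setminus\{u\}),\qquad (f_i,S_i)=(g,S\setminus\{v\})\quad\text{for }i\ge2.$$

The resulting $h'$ agrees with $z$ on $T$.

(c) By (b), it suffices to show that each trace $K\subseteq\mathbb R^2$ on two points $x,x'$ is closed under coordinatewise medians. We need two lemmas.

**Lemma 2.** *Under the hypotheses of (c), the intersection of $K$ with each axis-parallel line is an interval, possibly empty.*

*Proof.* If $\mathcal H$ is convex, so is $K$. If $\mathcal H$ is connected and shift-invariant, then $K=\{(u,v):u-v\in I\}$ for an interval $I$, and $K$ is again convex.

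Now let $q>1$ and suppose that the conclusion fails. Exchanging $x$ and $x'$ if necessary, and using that $K$ is closed, we find $b<b'$ and $c$ with $(c,b),(c,b')\in K$ and $(c,t)\notin K$ for all $t\in(b,b')$. Let one paper receive $(x,c)$ from everybody. Let $M$ further papers receive $(x',b)$ from reviewer 1 and $(x',b')$ from the others. These data are admissible. The loss of a mapping $h$ on the $M$ papers alone is $M^{1/p}\varphi(h(x'))$, where

$$\varphi(t)^q=|t-b|^q+(n-1)|t-b'|^q.$$

The function $\varphi^q$ is strictly convex, with negative derivative at $b$ and positive derivative at $b'$. So it has a minimizer $t^*\in(b,b')$, and there is $\delta>0$ with $\varphi\ge\varphi(t^*)+\delta$ outside $(b,b')$.

By connectedness, some $h^*\in\mathcal H$ has $h^*(x')=t^*$. Its total loss is at most $M^{1/p}\varphi(t^*)+n^{1/q}|h^*(x)-c|$. Every $h\in\mathcal H$ with $h(x)=c$ has loss at least $M^{1/p}(\varphi(t^*)+\delta)$. For large $M$ no such $h$ is a minimizer, which contradicts Consensus. ∎

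**Lemma 3.** *A connected set $K\subseteq\mathbb R^2$ that meets each axis-parallel line in an interval is closed under coordinatewise medians.*

*Proof.* Suppose that the median of three points of $K$ is not in $K$, and translate it to the origin. Each closed half-plane bounded by an axis contains two of the three points. Hence each closed quadrant contains one of them.

On each axis, $K$ is an interval avoiding the origin, so it misses one closed half-axis. The two missed half-axes form the boundary of a quadrant $Q$. Now $K$ avoids this boundary, and meets both $Q$ and the opposite quadrant. Thus $K$ is disconnected, a contradiction. ∎

The two lemmas prove (c), and with it the theorem. ∎

Some extra hypothesis is needed in (c) for $L(1,1)$. Consider the mappings equal to $u$ where $x[1]<5$ and to $v$ elsewhere, with $(u,v)$ on the unit circle centered at $(2,8)$. This class is connected and is not median-closed. Suppose that a unanimous review lies in the first region; the other case is symmetric. All reviewers then share $u$. The sum of absolute residuals in the second region is minimized by some reviewer's value of $v$. Her mapping minimizes the loss in both regions at once, so every minimizer has the shared value $u$, and Consensus holds.

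Part (b) needs no extra hypothesis, and it already excludes many familiar models.

**Corollary 3.2.** *If Consensus holds and $\mathrm{Lin}_{\alpha,\beta}\subseteq\mathcal H$, then $\mathrm{Lip}_{\alpha,\beta}\subseteq\mathcal H$.*

*Proof.* By (1), each member of $\mathrm{Lip}_{\alpha,\beta}$ agrees with a member of $\mathrm{Lin}_{\alpha,\beta}$ on any two points. ∎

For $d\ge2$, such a class contains $\ell(x)+\frac\Delta2|x[1]-x[2]|$, which is neither additive, nor concave, nor a polynomial.

### 3.2 Consistency and continuity

For $\rho:X^2\to(-\infty,\infty]$, let

$$\mathcal H_\rho=\{h:\ h(x)-h(x')\le\rho(x,x')\text{ for all }x,x'\in X\}.$$

The *spread* of a class is $\rho(x,x')=\sup_{h\in\mathcal H}(h(x)-h(x'))$. It vanishes on the diagonal and satisfies $\rho(x,x'')\le\rho(x,x')+\rho(x',x'')$.

**Corollary 3.3.** *Let $\mathcal H$ be connected and shift-invariant, with spread $\rho$. Then Consensus holds if and only if $\mathcal H=\mathcal H_\rho$.*

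*Proof.* The set $\mathcal H_\rho$ is closed under maxima and minima, so Theorem 3.1(a) gives one direction. For the other, the differences $h(x)-h(x')$, for $h\in\mathcal H$, form a closed interval. The trace on $\{x,x'\}$ is therefore

$$\{(u,v):-\rho(x',x)\le u-v\le\rho(x,x')\}.\tag{2}$$

Now apply Theorem 3.1(b). ∎

Call $\rho:X^2\to\mathbb R$ a *gauge* if it vanishes on the diagonal and satisfies the triangle inequality above. It may be asymmetric and take negative values. Any values $(v_u)_{u\in S}$ with $v_u-v_{u'}\le\rho(u,u')$ extend to a member of $\mathcal H_\rho$ by McShane's formula [11], $h(x)=\min_{u\in S}(v_u+\rho(x,u))$. The traces of $\mathcal H_\rho$ are thus polyhedra, and $\mathcal H_\rho$ is a convex shift-invariant class.

**Theorem 3.4.** *Let $n\ge3$, and let $\mathcal H$ be a connected shift-invariant class of monotonic mappings. The $L(p,q)$-aggregation method over $\mathcal H$ satisfies Consensus, Efficiency, Consistency and Continuity if and only if*

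1. *$p=q>1$, and*
2. *$\mathcal H=\mathcal H_\rho$ for a continuous gauge $\rho$ with $\rho(x,x')<0$ whenever $x<x'$.*

*These conditions are also sufficient when $n=2$.*

*Proof.* We start with sufficiency. Consensus follows from Theorem 3.1(a). By condition 2, $\mathcal H$ is convex and equicontinuous, and its members are strictly increasing. The other axioms then follow from the next lemma.

**Lemma 4.** *Let $p=q>1$, and let $\mathcal H$ be a convex equicontinuous class of strictly increasing mappings. Then Efficiency, Consistency and Continuity hold on all data sets, admissible or not.*

*Proof.* As in [3, Theorem 3.1], $s_a$ is the unique zero of

$$s\mapsto\sum_i\operatorname{sign}(s-\hat y_{ia})\,|s-\hat y_{ia}|^{p-1}.$$

It is a continuous symmetric function of $\hat y_{1a},\dots,\hat y_{na}$, strictly increasing in each argument. Since $\hat h$ is strictly increasing, Efficiency and Consistency follow.

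The values $\hat y_{ia}$ are unique, because the $p$-th power of the loss is strictly convex in them and $\mathcal H$ is convex. Let data sets $D_k$ converge to $D$, with fitted mappings $\hat h_k$. Comparison with a fixed member of $\mathcal H$ bounds their losses. By equicontinuity, the $\hat h_k$ are then uniformly bounded on $X$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging uniformly to some $h$, which lies in $\mathcal H$ by our standing assumptions.

For each $g\in\mathcal H$, the loss of $\hat h_k$ on $D_k$ is at most that of $g$. In the limit, $h$ minimizes the loss on $D$. By uniqueness, the values $\hat y_{ia}$ for $D_k$ converge to those for $D$, and hence so do the $s_a$. ∎

Now suppose that all four axioms hold. By Corollary 3.3, $\mathcal H=\mathcal H_\rho$, where $\rho$ is the spread.

*The spread is finite and continuous.* Suppose that $x_k,x_k'\to x_0$ and $\rho(x_k,x_k')>\delta>0$ for all $k$. Take a single paper, reviewed as $(x_k,\delta)$ by reviewer 1 and as $(x_k',0)$ by the others. By shift-invariance, these data sets and their limit are admissible.

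We must have $\hat h(x_k)-\hat h(x_k')\ge\delta$. Otherwise $\hat h$ has positive loss, while $(\delta,0)$ lies in the trace (2), so that zero loss is attainable. But in the limit all score vectors coincide, and so do the fitted values. This contradicts Continuity.

Thus, for every $\delta>0$, each point has a neighborhood $U$ with $\rho\le\delta$ on $U^2$. Covering a segment by finitely many such neighborhoods shows that $\rho$ is finite. Continuity follows from

$$\rho(x,z)-\rho(x',z')\le\rho(x,x')+\rho(z',z)$$

and the same inequality with the two pairs exchanged.

*The spread is negative when $x<x'$.* Monotonicity gives $\rho(x,x')\le0$. If equality holds, then by (2) some $h\in\mathcal H$ has $h(x)=h(x')$. Let everybody review $a$ as $(x',h(x'))$ and $b$ as $(x,h(x))$. Consensus gives $s_a=s_b$, contrary to Consistency.

*The exponents satisfy $p=q>1$.* Fix $h\in\mathcal H$ and $x^-<x^+$. Let all reviewers use $h$ and only these two score vectors. There are five papers. Papers $a$ and $a'$ get $x^+$ from reviewer 1 only, and paper $b$ gets it from reviewer 2 only. A fourth paper gets $x^+$ from nobody, and a fifth from everybody.

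The first step has zero loss, so $\hat y_{ia}=y_{ia}$. Rescale so that $h(x^-)=0$ and $h(x^+)=1$; minimizers of the second step rescale accordingly. The last two papers have solutions $0$ and $1$ and contribute no residuals. Efficiency gives $s_a=s_{a'}=s_b=t$, and Consistency gives $0<t<1$.

Let $R_i>0$ be the $p$-norm of reviewer $i$'s residuals in the second step, and put $w_i=R_i^{q-p}$. The loss is differentiable in $s_a$ and $s_b$ at this point. Setting these two derivatives to zero gives

$$w_j\big((1-t)^{p-1}+t^{p-1}\big)=t^{p-1}\sum_{i=1}^nw_i\qquad(j=1,2).\tag{3}$$

Hence $w_1=w_2$. If $p=1$ or $t=1/2$, then (3) says that $\sum_iw_i=w_1+w_2$, which is impossible for $n\ge3$. So $p>1$ and $t\ne1/2$. It follows that $R_1^p=2(1-t)^p+t^p$ and $R_2^p=(1-t)^p+2t^p$ are different. Since $w_1=w_2$, we conclude that $q=p$. ∎

When $p,q>1$, the derivative in $s_a$ is nonzero unless $0<t<1$, so the last step needs only Efficiency. It applies equally to the class of all monotonic mappings. The efficiency statement in [3, Proposition 4.3] should therefore be restricted to $p=q$.

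For $\alpha>0$, the gauge $\rho(x,x')=\max_{w\in[\alpha,\beta]^d}w\cdot(x-x')$ satisfies condition 2, and $\mathcal H_\rho=\mathrm{Lip}_{\alpha,\beta}$. Thus **least squares over $\mathrm{Lip}_{\alpha,\beta}$, followed by averaging, satisfies all four axioms**. Its first step is a convex quadratic program with one constraint for each ordered pair of reviews. Only Consensus relies on the reviewers' mappings lying in the class.

## 4 The Approximate Consensus setting

Corollary 3.2 forces an infinite-dimensional class. One might hope that a small model suffices if a unanimous recommendation may move slightly. We now determine how large the model has to be.

The *pseudo-dimension* $\operatorname{Pdim}\mathcal H$ is the supremum of the sizes of finite sets $G\subset X$ that admit thresholds $\theta:G\to\mathbb R$ for which $h-\theta$, with $h\in\mathcal H$, realizes every sign pattern on $G$. It is the standard substitute for the number of parameters. In particular, a subset of a $k$-dimensional vector space of functions has pseudo-dimension at most $k$ [1]. Throughout this section, $0<\varepsilon\le d\Delta$ and $p,q\in[1,\infty)$ are arbitrary.

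### 4.1 Failure of small classes

**Theorem 4.1.** *Let $\mathrm{Lin}_{\alpha,\beta}\subseteq\mathcal H$.*

*(a) If $\varepsilon$-Consensus holds for every $n\ge2$, then $\operatorname{Pdim}\mathcal H\ge\big(\frac{d\Delta}{6\varepsilon}\big)^d$.*

*(b) If $\mathcal H$ is convex and $\varepsilon$-Consensus holds for some $n\ge2$, then $\operatorname{Pdim}\mathcal H\ge\big(\frac{\Delta}{11\varepsilon}\big)^d$.*

*Proof.* Put $r=10\varepsilon/\Delta$ in (a) and $r=20d\varepsilon/\Delta$ in (b). Let $G\subset X$ be a maximal set with pairwise $\|\cdot\|_1$-distances at least $r$. The balls of radius $r$ around its points cover $X$, and each has volume $(2r)^d/d!$. Hence

$$|G|\ge d!\,(5/r)^d\ge\Big(\frac{5d}{\mathrm e\,r}\Big)^d,$$

which is at least the claimed bound in each case. We prove the following.

*Claim.* Let $S\subset G$ be nonempty, $x_0\in G\setminus S$ and $\sigma\in\{-1,1\}$. If $h\in\mathcal H$ satisfies $|h-\ell|\le3\varepsilon$ on $S$, then some $h'\in\mathcal H$ satisfies $h'=h$ on $S$ and $\varepsilon\le\sigma\,(h'-\ell)(x_0)\le3\varepsilon$.

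Start with $\ell\pm2\varepsilon$ at one point of $G$, and add the other points one at a time. The claim then produces every sign pattern of $h-\ell$ on $G$, as required.

(a) Put $c=\ell(x_0)+2\sigma\varepsilon$. Since $\Delta r/2=5\varepsilon$, condition (1) gives, for each $x\in S$, a mapping $f_x\in\mathrm{Lin}_{\alpha,\beta}$ with $f_x(x)=h(x)$ and $f_x(x_0)=c$. Apply Lemma 1 with one reviewer for each singleton $\{x\}\subseteq S$, duplicating her if $|S|=1$.

(b) With two reviewers, Lemma 1 merges only two sets at a time, and each merge costs $\varepsilon$. We arrange the merges so that points near $x_0$ take part in few of them.

For nonempty $T\subseteq S$, put

$$J(T)=\{(g-\ell)(x_0):g\in\mathcal H,\ g=h\text{ on }T\},\qquad U(T)=\sup J(T).$$

By convexity, $J(T)$ is an interval. All these intervals contain $(h-\ell)(x_0)$, so $J(T_1)\cap J(T_2)$ has supremum $\min\{U(T_1),U(T_2)\}$. Apply Lemma 1 to each point of this intersection, with $S_1=T_1$ and $S_2=\dots=S_n=T_2$. This gives

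$$U(T_1\cup T_2)\ge\min\{U(T_1),U(T_2)\}-\varepsilon.\tag{4}$$

List $S$ as $x_1,x_2,\dots$ by increasing distance from $x_0$, and put $k_j=\|x_j-x_0\|_1/r\ge1$. Since $\Delta r/2=10d\varepsilon$, condition (1) gives

$$U(\{x_j\})\ge10d\varepsilon k_j-3\varepsilon.$$

The open balls of radius $r/2$ around $x_0,\dots,x_j$ are disjoint and lie within distance $(k_j+\frac12)r$ of $x_0$. Comparing volumes, $j+1\le(2k_j+1)^d\le3^{dk_j}$. The integers $L_j=\lceil2\log_2(j+1)\rceil$ therefore satisfy

$$L_j\le5dk_j,\qquad\sum_j2^{-L_j}\le\sum_{j\ge1}(j+1)^{-2}<1.$$

By Kraft's theorem [4], there is a rooted tree, with at most two children per node, whose leaves are the $x_j$ at depths $L_j$. Applying (4) from the leaves to the root,

$$U(S)\ge\min_j\big(U(\{x_j\})-\varepsilon L_j\big)\ge\min_j\,(5d\varepsilon k_j-3\varepsilon)\ge2\varepsilon.$$

Symmetrically, $\inf J(S)\le-2\varepsilon$. Thus the interval $J(S)$ contains $\sigma\varepsilon$, which proves the claim. ∎

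For example, take five criteria with weights in $[0,0.4]$. Keeping every unanimous recommendation within $0.05$, for all $n$, requires pseudo-dimension above $13{,}000$. The linear model has six parameters.

### 4.2 A matching class

**Theorem 4.2.** *There is a convex class $\mathcal H$ with $\mathrm{Lin}_{\alpha,\beta}\subseteq\mathcal H\subseteq\mathrm{Lip}_{\alpha,\beta}$, contained in a vector space of dimension at most $(22d\Delta/\varepsilon)^d$, for which $\varepsilon$-Consensus holds for all $n,p,q$. If $\alpha>0$ and $p=q>1$, then Efficiency, Consistency and Continuity hold as well.*

*Proof.* Let $k=\lceil20d\Delta/\varepsilon\rceil$, and divide $X$ into closed cubical cells of side $10/k$. Consider the functions on the vertices of this grid whose slope along each edge lies in $[\alpha,\beta]$. They form a polyhedron that is closed under maxima, minima and adding constants. Let $\mathcal H$ consist of their cellwise multilinear interpolants.

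This is a convex class containing $\mathrm{Lin}_{\alpha,\beta}$, in a space of dimension $(k+1)^d\le(22d\Delta/\varepsilon)^d$. Partial derivatives inside a cell are convex combinations of edge slopes, so $\mathcal H\subseteq\mathrm{Lip}_{\alpha,\beta}$. Lemma 4 gives the last assertion of the theorem. Also, the difference of two members varies on a cell by at most

$$\tau=10d\Delta/k\le\varepsilon/2.$$

Let $h_1,\dots,h_n$ be the reviewers' mappings. Let $g\in\mathcal H$ interpolate the vertex values $\min\{\hat h,\ \max_ih_i+\tau\}$, so that $g\le\hat h$.

Suppose that $g\ne\hat h$ on some cell. At one of its vertices, $\hat h-h_i>\tau$ for all $i$. Hence $\hat h>h_i$ on the whole cell. It follows that $g\ge h_i$ at all its vertices, and thus $h_i\le g\le\hat h$ on the cell for every $i$. Replacing $\hat h$ by $g$ therefore increases no absolute residual, and strictly decreases those at which $g<\hat h$. So $g=\hat h$ at every reported score vector.

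Let $(x,y)$ be a unanimous review, so that $h_i(x)=y$ for all $i$. If $\hat h(x)>y+2\tau$, then $\hat h-h_i>\tau$ for all $i$ throughout a cell containing $x$. Then $g<\hat h$ at all vertices of that cell, and $g(x)<\hat h(x)$, a contradiction. The symmetric argument gives $\hat h(x)\ge y-2\tau$. Thus $|s_a-y|\le\varepsilon$. ∎

## 5 Conclusions

Consensus restricts the hypothesis class severely. For the losses and classes of Theorem 3.1(c), it holds exactly when the class contains the pointwise majority opinion of any three of its members. Even its approximate form requires a number of parameters exponential in the number of criteria, once the tolerance is small compared with the possible disagreement about weights. On the other hand, the discontinuity and the inconsistency found in [3] can both be removed, without losing consensus, by bounding the slopes of the mappings.

Our positive results do not include strategy-proofness, which fails for $q>1$ [15] and conflicts with consistency more generally [3]. We leave two questions open. The first is to describe all connected classes that satisfy Consensus when $q=1$. The second is whether Theorem 4.1(b) holds without convexity.

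## Appendix A

One might try to avoid these obstructions with a different loss, a regularizer or a training heuristic. Call a rule *pooled* if it chooses $\hat h\in\mathcal H$ as an arbitrary function of the multiset of all $nm$ reviews, and assigns $s_a=\hat h(x)$ to a paper that receives the score vector $x$ from everybody. The $L(p,p)$ method is pooled, provided that ties in its first step are broken using only this multiset.

**Proposition A.1.**

*(a) If a pooled rule satisfies Consensus with two reviewers, then $\mathcal H$ is pairwise determined. A convex class admits such a rule if and only if it is median-closed.*

*(b) Let $\mathrm{Lin}_{\alpha,\beta}\subseteq\mathcal H$ and $0<\varepsilon\le d\Delta$. If a pooled rule satisfies $\varepsilon$-Consensus for every $n\ge2$, then $\operatorname{Pdim}\mathcal H\ge\big(\frac{d\Delta}{6\varepsilon}\big)^d$.*

*Proof.* (a) We repeat the induction in Theorem 3.1(b). Let $|T|\ge3$, and let $z$ agree with a member of $\mathcal H$ on each proper subset of $T$. Let $\hat h$ be the output on the multiset containing each review $(x,z(x))$, $x\in T$, twice.

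Given $x_0\in T$, choose distinct $u,v\in T\setminus\{x_0\}$. Attribute both reviews at $v$ to reviewer 1, and both reviews at $u$ to reviewer 2. Give each of them one review at every other point, placing the two reviews at $x_0$ on the same paper. Each reviewer omits a point of $T$, so this data set is admissible. Consensus gives $\hat h(x_0)=z(x_0)$. Since $\hat h$ does not depend on $x_0$, it agrees with $z$ on $T$.

The second assertion now follows from Lemma 3 and Theorem 3.1(a).

(b) Take $G$ as in Theorem 4.1(a), containing two opposite corners of $X$, so that $N=|G|\ge2$. For a sign pattern $\sigma:G\to\{-1,1\}$, put $z=\ell+2\varepsilon\sigma$. Let $\hat h$ be the output on the multiset containing each review $(x,z(x))$, $x\in G$, exactly $2(N-1)$ times.

Given $x_0\in G$, create two reviewers for each $x\in G\setminus\{x_0\}$. Each has $N-1$ reviews at $x$ and one review at $x_0$, the latter on a paper common to all reviewers. By (1), each reviewer is explained by a member of $\mathrm{Lin}_{\alpha,\beta}$. Hence $|\hat h(x_0)-z(x_0)|\le\varepsilon$. This holds for every $x_0$, so $\hat h-\ell$ has the sign pattern $\sigma$. ∎

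Pooling matters here. Over a convex class, one can fit each reviewer exactly and average the fitted mappings, and this satisfies Consensus. The linear scheme of [3, Appendix A] also fits reviewers separately, so our lower bounds do not apply to it. Such schemes must estimate each mapping from one person's few reviews, which is why they were set aside in [15].
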